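# A Short Proof and a Correction for Gradient-Based Distributed Control Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Sakurama, and Ahn extended the gradient-flow method to directed networks in which no agent is both the tail and the head of one-way edges. We give a short proof of their three theorems on this controller, under their hypotheses: distributedness, the inclusion satisfied by the equilibrium set, and local attractiveness of the zero set of an analytic objective. Their solution of the design problem also asserts that the equilibrium set is globally attractive. This assertion is false, as a two-agent polynomial example shows. For positive gains and nonnegative, continuously differentiable objectives, the primary one being radially unbounded, we prove instead that the critical set of the primary objective is globally attractive. If that objective is also analytic, so is the set of constant Filippov solutions, and analyticity cannot simply be dropped. Finally, we give a short proof of their local exponential convergence theorem for dynamic matching near nondegenerate matched configurations.

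## I. Introduction

When agents descend a common objective function, each coupling acts in both directions. The resulting controllers therefore have no natural place for a one-way measurement. Watanabe, Sakurama, and Ahn [1] proposed a way to use such measurements. All agents descend an objective $V$ built on the two-way edges. An agent with one-way edges adds a term derived from a second objective $W$, projected so that it cannot increase $V$.

The main result of [1] has four parts:

- The controller is distributed [1, Theorem 1].
- Its equilibrium set $\Omega$ lies between the target set and the critical set of $V$ [1, Theorem 2].
- The set $V^{-1}(0)$ is locally attractive if $V$ is analytic near it [1, Theorem 3].
- The set $\Omega$ is globally attractive [1, Lemma 1].

The convergence proof in [1] uses set-valued derivatives, weakly invariant sets, the nonsmooth invariance principle of [2], and a further application of LaSalle's theorem. The third part is deduced from the fourth by reference to a monograph. We know of no other proof.

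The fourth part is false, so the result cannot be proved in its entirety. This paper proves the first three parts at full strength and replaces the fourth. Its contributions are as follows.

(i) Theorem 1 gives the first three parts, together with global convergence to the critical set of $V$ for positive gains and radially unbounded $V$. The convergence proof consists of one inequality and Barbalat's lemma. As in [1], the third part also uses Łojasiewicz's inequality. No invariance principle and no explicit formula for the projection is needed.

(ii) Proposition 1 refutes the fourth part. Theorem 2 shows that, for positive gains and analytic, radially unbounded $V$, it becomes true when equilibria are defined as constant Filippov solutions.

(iii) Theorem 3 reproves the local matching theorem [1, Theorem 4]. One observation about maximal cliques replaces its three auxiliary lemmas and their explicit radii.

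The analytic tools are classical, and the descent inequality for $V$ appears in [1]. The integrability argument in Theorem 2 is Łojasiewicz's [3], [4]. Refining a limit set by a second function is the subject of [5], [6]. The stalling behind our counterexamples has a counterpart in multi-task learning, where projected gradient methods can stop when two gradients are exactly opposed [7, Theorem 1].

Sections II and III fix the setting. Section IV contains the main proof, the counterexamples, and the correction. Section V treats dynamic matching, and Section VI concludes.

## II. Preliminaries

### A. Notations and Definitions

Let $\mathcal N=\{1,\dots,n\}$ and $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. We use the Frobenius inner product and norm, and write $\nabla_i$ for the gradient in $x_i$. A function is *radially unbounded* if it tends to infinity with $\|X\|$.

For a locally bounded field $F$, fix a null set $\mathcal U$ and put
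$$
\mathcal K(X)=\operatorname{co}\Bigl\{\lim_k F(X_k): X_k\to X,\ X_k\notin\mathcal U\Bigr\}.
$$
A *solution* of $\dot X=F(X)$ is a locally absolutely continuous curve with $\dot X\in\mathcal K(X)$ almost everywhere. A suitable $\mathcal U$ gives the Filippov solutions used in [1]. Our arguments hold for every choice, including $\mathcal U=\emptyset$, which admits all classical solutions.

A set is *globally attractive* if the distance to it tends to zero along every maximal solution. It is *locally attractive* if this holds for all solutions starting in some open set containing it.

We use four standard facts.

- **F1** [8, Ch. 2]. The map $\mathcal K$ is locally bounded and has nonempty convex values and a closed graph. Solutions exist from every point, and bounded maximal solutions are defined on $[0,\infty)$.
- **F2.** Let $\psi(X,v)$ be continuous, and convex in $v$. If $\psi(X,F(X))\le0$ for all $X$, then $\psi(X,v)\le0$ for all $v\in\mathcal K(X)$. Indeed, the inequality survives limits and convex combinations.
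- **F3** (Barbalat [9, Lemma 8.2]). A uniformly continuous, integrable function on $[0,\infty)$ tends to zero.
- **F4** (Łojasiewicz [3], [4]). If $V$ is real analytic near $Y$, there are $\gamma>0$ and $\theta\in(0,1)$ such that $\|\nabla V(X)\|\ge\gamma|V(X)-V(Y)|^\theta$ near $Y$.

### B. Graph Theory

In a directed graph $G=(\mathcal N,\mathcal E)$, the neighbors of $i$ form the set $\mathcal N_i(G)=\{j:(i,j)\in\mathcal E\}$. An edge $(i,j)$ is *one-way* if $(j,i)\notin\mathcal E$. Let $\mathcal V_{\rm t}$ be the set of tails $i$ of one-way edges, and $\mathcal V_{\rm h}$ the set of their heads $j$. Deleting the one-way edges gives an undirected graph $G_{\rm ud}$. Adding their reverses gives an undirected graph $\bar G_{\rm ud}$.

## III. Problem Setting

### A. Target System

The agents obey $\dot x_i=f_i(X)$, and we put $F=[f_1,\dots,f_n]$. A family $(f_i)$ is *distributed* over a graph if each $f_i$ depends only on $x_i$ and the states of the neighbors of $i$.

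**Assumption 1.** $\mathcal V_{\rm t}\cap\mathcal V_{\rm h}=\emptyset$.

### B. Control Objective

Let $\mathcal T\ne\emptyset$ be a target set. Throughout Sections III and IV, $V$ and $W$ are nonnegative, continuously differentiable functions; they are called $V_{\rm ud}$ and $\bar V_{\rm ud}$ in [1]. Write
$$
a_i=\nabla_iV,\qquad b_i=\nabla_iW,\qquad \mathcal Z=\{X:\nabla V(X)=0\}.
$$
The design conditions are the following.

- C1) $(a_i)$ is distributed over $G_{\rm ud}$.
- C2) $\nabla V=0$ on $\mathcal T$.
- C3) $(b_i)$ is distributed over $\bar G_{\rm ud}$.
- C4) $\nabla W=0$ on $\mathcal T$.

Following [1], an *equilibrium point* is a zero of $F$. Problem 1 of [1] asks for a controller, distributed over $G$, whose equilibrium set $\Omega$ is globally attractive and satisfies
$$
\mathcal T\subset\Omega\subset\mathcal Z. \tag{1}
$$
The plain gradient flow has $\Omega=\mathcal Z$. The purpose of $W$ is to make this set smaller.

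## IV. Main Result

### A. The Controller

The controller of [1] is
$$
f_i=-c_ia_i-g_i. \tag{2}
$$
For $i\notin\mathcal V_{\rm t}$, we have $c_i=\mu_i>0$ and $g_i=0$. For $i\in\mathcal V_{\rm t}$, we have $c_i=\kappa_i\ge0$, and $g_i$ is the point of the cone
$$
\{g\in\mathbb R^d: a_i^\top g\ge0,\ b_i^\top g\ge0\}
$$
nearest to $\hat g_i=(\lambda_ib_i+\eta_ia_i)/2$, where $\lambda_i,\eta_i>0$.

The cone contains $0$, so $\|g_i-\hat g_i\|\le\|\hat g_i\|$ and $F$ is locally bounded. If $a_i=0$, then $\hat g_i$ lies in the cone, so $g_i=\lambda_ib_i/2$. Define
$$
\Omega=\{X\in\mathcal Z: b_i(X)=0\text{ for all }i\in\mathcal V_{\rm t}\}.
$$

### B. The Main Theorem

**Theorem 1.** The controller (2) has the following properties.

(a) Under Assumption 1, C1, and C3, it is distributed over $G$.

(b) Every point of $\Omega$ is an equilibrium point. Under C2 and C4, the inclusions (1) hold.

Suppose now that all $\kappa_i>0$ and that $V$ is radially unbounded.

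(c) The equilibrium set is exactly $\Omega$, and $\mathcal Z$ is globally attractive.

(d) If $V$ is real analytic near $V^{-1}(0)$, then $V^{-1}(0)$ is locally attractive.

*Proof.* (a) Every agent can compute $a_i$, because $\mathcal N_i(G_{\rm ud})\subset\mathcal N_i(G)$. Only tails need $b_i$. A tail is not a head, so it gains no neighbor when the reversed edges are added. Thus $\mathcal N_i(\bar G_{\rm ud})=\mathcal N_i(G)$ for every tail, and it can compute $b_i$.

(b) On $\mathcal Z$, we have $f_i=-\lambda_ib_i/2$ for tails and $f_i=0$ for all other agents. Hence the zeros of $F$ in $\mathcal Z$ are exactly the points of $\Omega$. By C2 and C4, all $a_i$ and $b_i$ vanish on $\mathcal T$, which gives (1).

(c) Let $c=\min_ic_i>0$. Since $a_i^\top g_i\ge0$, the inequality
$$
\langle\nabla V(X),v\rangle\le-c\|\nabla V(X)\|^2 \tag{3}
$$
holds for $v=F(X)$. In particular, every zero of $F$ lies in $\mathcal Z$, and hence in $\Omega$.

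By F2, (3) also holds for all $v\in\mathcal K(X)$. Along any solution, $V$ is therefore nonincreasing, and the solution stays in the compact set $L=\{V\le V(X(0))\}$. By F1 it is defined on $[0,\infty)$ and is Lipschitz. Integrating (3) gives
$$
c\int_0^\infty\|\nabla V(X(t))\|^2\,dt\le V(X(0)). \tag{4}
$$
The integrand is uniformly continuous, so it tends to zero by F3. Every limit point of the bounded curve $X(t)$ thus lies in $\mathcal Z$.

(d) By F4, $V^{-1}(0)$ has an open neighborhood $O$ in which every critical point of $V$ is a zero of $V$. Since $V$ is continuous, radially unbounded, and positive outside $O$, there is $\rho>0$ with $\{V<\rho\}\subset O$. By (c) and the monotonicity of $V$, a solution starting in the open set $\{V<\rho\}$ has all its limit points in $\mathcal Z\cap O\subset V^{-1}(0)$. ∎

Parts (a), (b), and (d) contain Theorems 1, 2, and 3 of [1], respectively. The radial unboundedness of $W$ assumed there is not needed.

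### C. Failure of Global Attractiveness

Lemma 1 of [1] asserts that (c) holds with $\Omega$ in place of $\mathcal Z$ when $W$ is also radially unbounded. Take $d=1$, $n=2$, $\mathcal E=\{(1,2)\}$, $\mathcal T=\{(1,0)\}$, and
$$
V=p(x_1)+\tfrac12x_2^2,\qquad W=V+\tfrac12(x_1-x_2-1)^2. \tag{5}
$$
If $p$ is a nonconstant, nonnegative polynomial with $p(1)=0$, both functions are radially unbounded, and Assumption 1 and C1–C4 hold. On $\mathcal Z$ we have $b_1=x_1-1$, so $\Omega=\mathcal T$.

**Proposition 1.** For $p(s)=(s^2-1)^2/4$, the set $\Omega$ is not globally attractive for (2), whatever the gains. The same holds for any controller that keeps $V$ nonincreasing.

*Proof.* We have $V\ge1/4$ on the line $x_1=0$. Consider a continuous curve that starts in the nonempty open set $\{x_1<0,\ V<1/4\}$ and does not increase $V$. It never meets that line, so its distance from $\Omega=\{(1,0)\}$ always exceeds $1$. Solutions of (2) are such curves, by (3), which also holds with $c=0$. ∎

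The error in [1, Appendix A] is the use of $\dot X=F(X)$ for solutions lying in $\mathcal Z$, where only $\dot X\in\mathcal K(X)$ is known. In this example $F(-1,0)=(\lambda_1,0)\ne0$. Just to the right of $(-1,0)$, however, $b_1<0<a_1$, which forces $g_1=0$. Hence $0\in\mathcal K(-1,0)$.

Convexity does not rescue the assertion.

**Example 1.** Take $d=1$, $n=3$, $\mathcal E=\{(1,2),(2,1),(1,3)\}$, and
$$
V=\tfrac12(x_1-x_2)^2+h,\qquad W=V+\tfrac12(x_1-x_3)^2,
$$
where $h(X)=\sum_i\max(\|x_i\|-10,0)^2$. Both functions are convex and radially unbounded. All hypotheses hold with $\mathcal T=\Omega=\{x_1=x_2=x_3\in[-10,10]\}$.

Consider the open region where $0<x_2-x_1<x_1-x_3$ and all $|x_i|<10$. There $a_1<0<b_1$, so $g_1=0$ and
$$
\dot x_1=\kappa_1(x_2-x_1),\qquad \dot x_2=\mu_2(x_1-x_2),\qquad \dot x_3=0.
$$
Starting from $(2,3,0)$, the gap $x_2-x_1$ decays without vanishing, while $x_1$ and $x_2$ stay in $[2,3]$. The solution remains in the region, is classical and unique, and satisfies $x_1-x_3\ge2$ forever.

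### D. A Corrected Solution to Problem 1

The failure suggests replacing the zeros of $F$ by the constant solutions:
$$
\Omega^*=\{X:0\in\mathcal K(X)\}.
$$

**Theorem 2.** Suppose that all $\kappa_i>0$ and that $V$ is radially unbounded.

(a) $\Omega\subset\Omega^*\subset\mathcal Z$.

(b) For every solution and every $\varepsilon>0$, the time spent during $[0,\tau]$ at distance at least $\varepsilon$ from $\Omega^*$ is $O(\sqrt\tau)$ as $\tau\to\infty$.

(c) If $V$ is real analytic near $\mathcal Z$, then $\Omega^*$ is globally attractive. In that case, $\Omega$ is globally attractive if and only if $\Omega=\Omega^*$.

*Proof.* See Appendix A. ∎

Thus, under Assumption 1, C1–C4, and the hypotheses of Theorem 2(c), the controller solves Problem 1 with $\Omega^*$ as its equilibrium set. Appendix B shows that (c) can fail without analyticity. The improvement over the gradient flow can still be strict.

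**Example 2.** In (5), take $p(s)=s^4/4-s^3/3+1/12$, so that $p'(s)=s^2(s-1)$ and $\mathcal Z=\{(0,0),(1,0)\}$. The gradient flow of $V$ tends to $(0,0)$ whenever $x_1(0)\le0$.

Near $(0,0)$ we have $a_1\le0$ and $b_1<0$, so $g_1=\hat g_1$. Hence $F$ is continuous and nonzero there, and $\Omega^*=\mathcal T$. By Theorem 2, every solution of (2) with $\kappa_1>0$ converges to the target.

**Remark 1.** Corollary 1 of [1] allows $\kappa_i=0$ if the tail components of $\nabla V$ vanish exactly when the other components do. When a tail exists, this is incompatible with radial unboundedness, so no case is lost by omitting it.

To see this, write $X=(x,y)$, where $x$ collects the states of the tails. The function $m(x)=\min_yV(x,y)$ is locally Lipschitz and unbounded. Wherever it is differentiable, $\nabla m(x)=\nabla_xV(x,y^*)$ for a minimizer $y^*$. This vanishes because $\nabla_yV(x,y^*)=0$. So $m$ is constant, a contradiction.

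## V. Application to Distributed Dynamic Matching

### A. System Description

Divide the agents into two nonempty groups $\mathcal N_{\rm A}$ and $\mathcal N_{\rm B}$, with sensing ranges $\delta_{\rm A}>\delta_{\rm B}>0$. Call the smaller group the *minority* and the other the *majority*, breaking a tie arbitrarily. The target $\mathcal T$ consists of the states for which some injection $\alpha$ from the minority to the majority satisfies $x_i=x_{\alpha(i)}$ for all minority agents $i$.

Let $G_\delta(X)$ join the agents at distance at most $\delta$. In each maximal clique of this graph, pair every member of the less numerous group with a distinct member of the other group, minimizing the sum of squared distances. A clique contributes $x_i-x_j$ to agent $i$ if it pairs $i$ with $j$, and contributes zero otherwise.

Let $a_i$ be the sum of these contributions for $\delta=\delta_{\rm B}$, and $b_i$ the sum for $\delta=\delta_{\rm A}$. The matching controller of [1] is (2) with these vectors and with $\mathcal N_{\rm A}$ in place of $\mathcal V_{\rm t}$.

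### B. Local Convergence

Call a state *nondegenerate* if the majority agents occupy distinct points and no minority agent is at distance exactly $\delta_{\rm A}$ or $\delta_{\rm B}$ from a majority agent. This is an open condition. Let $\mathcal S$ be the set of nondegenerate states in $\mathcal T$.

**Theorem 3** ([1, Theorem 4]). Let $\lambda_i,\eta_i,\mu_i>0$ and $\kappa_i\ge0$. Every $Y\in\mathcal S$ has a neighborhood from which all solutions converge exponentially to points of $\mathcal S$. In particular, $\mathcal S$ is locally attractive.

*Proof.* As in [1], we reduce the dynamics to separate pairs. Let $\alpha$ be the matching at $Y$. Call $i$ and $\alpha(i)$ *partners*, and write $i'$ for the partner of $i$.

For small $\varepsilon>0$, every $X$ in $\mathcal A=\{X:\|x_i-y_i\|<\varepsilon\text{ for all }i\}$ is nondegenerate and has two further properties:

1. Each minority agent is strictly closer to its partner than to any other majority agent.
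2. In both proximity graphs, partners are adjacent and have the same other neighbors.

Both properties hold at $Y$, and the first is open. For the second, let $i$ have a partner and let $j$ be arbitrary. Then $y_i$ is the position of a minority agent and $y_j$ is that of a majority agent. So $\|y_i-y_j\|\notin\{\delta_{\rm A},\delta_{\rm B}\}$, and the adjacency of $i$ and $j$ is constant near $Y$.

By property 2, a maximal clique contains both partners or neither. By property 1, its unique optimal pairing is the one given by $\alpha$. Hence $a_i$ and $b_i$ are positive integer multiples of $x_i-x_{i'}$ if $i$ has a partner, and both vanish otherwise. The projection is therefore inactive.

On $\mathcal A$, unpaired agents thus rest, and the others satisfy
$$
\dot x_i=\zeta_i\,(x_{i'}-x_i),\qquad \zeta_i\in[\zeta_-,\zeta_+],
$$
for constants $0<\zeta_-\le\zeta_+$. This description survives limits and convex combinations, so it applies to every solution, with time-dependent $\zeta_i$.

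It follows that $x_{i'}-x_i$ is its initial value times a positive factor no larger than $e^{-2\zeta_-t}$. The partners move toward each other along the segment joining their initial positions. This segment is a compact subset of the open $\varepsilon$-ball about $y_i=y_{i'}$, so the solution never leaves $\mathcal A$. The segments $[x_i(t),x_{i'}(t)]$ are nested and shrink exponentially. Hence $X(t)$ converges exponentially to a point of $\mathcal T\cap\mathcal A\subset\mathcal S$. ∎

## VI. Conclusions

Theorems 1–3 of [1] follow from the definition of the controller, one descent inequality, and the classical results of Barbalat and Łojasiewicz. Theorem 4 of [1] follows because maximal cliques do not separate partners near a nondegenerate matching.

The global attractiveness asserted in [1, Lemma 1] is false. Under its hypotheses, solutions converge to the critical set of $V$ and spend a vanishing fraction of their time away from the constant solutions. When $V$ is analytic, they converge to the set of constant solutions.

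## Appendix

### A. Proof of Theorem 2

(a) The map $s\mapsto\|sg_i-\hat g_i\|^2$ on $[0,\infty)$ is minimal at $s=1$. Therefore
$$
\|g_i\|^2=\hat g_i^\top g_i\qquad(i\in\mathcal V_{\rm t}), \tag{6}
$$
and in particular $\|g_i\|\le\|\hat g_i\|$. So $F$ is continuous and zero at each point of $\Omega$, which gives $\Omega\subset\Omega^*$. Taking $v=0$ in (3) gives $\Omega^*\subset\mathcal Z$.

(b) Let $M>0$ bound all $\lambda_i$ and $\eta_i$, and put $H=M(V+W)$. By (6) and the two cone constraints, $2\|g_i\|^2\le(\nabla_iH)^\top g_i$ for tails. The same inequality is trivial for the other agents. Thus
$$
\|f_i\|^2\le2\|g_i\|^2+2c_i^2\|a_i\|^2\le-(\nabla_iH)^\top(f_i+c_ia_i)+2c_i^2\|a_i\|^2 .
$$
Put $\bar c=\max_ic_i$ and $\beta=\bar c\|\nabla H\|+2\bar c^2\|\nabla V\|$. Summing over $i$ and applying F2 gives
$$
\|v\|^2+\langle\nabla H,v\rangle\le\beta\|\nabla V\|\qquad(v\in\mathcal K(X)).
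$$
A solution stays in the compact set $L$ from the proof of Theorem 1. With $B=\max_L\beta$, integration yields
$$
\int_0^\tau\|\dot X\|^2\,dt\le H(X(0))+B\int_0^\tau\|\nabla V(X(t))\|\,dt. \tag{7}
$$
The right side is $O(\sqrt\tau)$, by (4) and the Cauchy–Schwarz inequality.

By F1, the pairs $(X,v)$ with $X\in L$, $\operatorname{dist}(X,\Omega^*)\ge\varepsilon$, and $v\in\mathcal K(X)$ form a compact set. On it $v\ne0$, so $\|v\|\ge\sigma$ for some $\sigma>0$. The time in question is therefore at most $\sigma^{-2}$ times the right side of (7).

(c) We first show that $\|\nabla V(X(t))\|$ is integrable. Let $\ell=\lim_tV(X(t))$ and $e(t)=V(X(t))-\ell$. If $e$ reaches zero, then $\nabla V(X(t))=0$ from that time on, by (3). So suppose $e>0$ throughout.

The limit points of $X(t)$ form a compact subset of $\mathcal Z\cap\{V=\ell\}$. Cover it by finitely many neighborhoods from F4, and take the smallest $\gamma$ and the largest $\theta$. For large $t$, the solution lies in their union and $e\le1$, so $\|\nabla V\|\ge\gamma e^\theta$. By (3),
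$$
-\frac{d}{dt}e^{1-\theta}\ge(1-\theta)\,c\,e^{-\theta}\|\nabla V\|^2\ge(1-\theta)\,c\,\gamma\,\|\nabla V\| ,
$$
which proves integrability.

The right side of (7) is now bounded. For every $\varepsilon>0$, the total time spent at distance at least $\varepsilon$ from $\Omega^*$ is thus finite. Since $X(t)$ is Lipschitz, each visit to distance $2\varepsilon$ or more begins an interval of fixed length at distance at least $\varepsilon$. Such visits must eventually stop, so $\Omega^*$ is globally attractive.

Finally, a point of $\Omega^*\setminus\Omega$ is a constant solution at positive distance from the closed set $\Omega$. This proves the last assertion. ∎

### B. Theorem 2(c) Can Fail Without Analyticity

We use the "Mexican hat" function from [4]. In polar coordinates $(r,\vartheta)$ on $\mathbb R^2$, put
$$
u=\frac1{1-r^2},\qquad u'=\frac{du}{dr},\qquad A=\frac{(ru')^2}{1+(ru')^2}.
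$$
Let $q=e^{-u}\bigl(1-A\sin(\vartheta-u)\bigr)$ for $r<1$, and $q=0$ otherwise. This function is nonnegative and continuously differentiable. On the spiral $\vartheta=u(r)$, $0<r<1$, its gradient flow satisfies
$$
\dot r=e^{-u}u'(1-A)>0,\qquad \dot\vartheta=e^{-u}A/r^2=u'\dot r .
$$
The spiral is thus a trajectory, along which $r\uparrow1$ and $\vartheta\uparrow\infty$.

Take $d=n=2$ and $\mathcal E=\{(1,2)\}$. Let $s$ and $w$ be the first coordinates of $x_1$ and $x_2$. With $h$ as in Example 1, set
$$
V=q(x_2)+h,\qquad W=V+\tfrac14(s^2-2)^2+\tfrac12(s-w)^2 .
$$
Both functions are radially unbounded, and C1–C4 hold for the target $x_1=x_2=(\sqrt2,0)$.

Where $\|x_1\|,\|x_2\|<10$, we have $a_1=0$ and the field $F$ is continuous. There the second coordinate of $x_1$ is constant, and
$$
\dot x_2=-\mu_2\nabla q(x_2),\qquad \dot s=-\tfrac{\lambda_1}2\bigl(\phi(s)-w\bigr),\qquad \phi(s)=s^3-s .
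$$
Start with $x_1=0$ and with $x_2$ on the spiral. Then $|w|<1$ and $|s|\le2$ for all time.

Suppose that this solution converges to $\Omega^*$. Then $F$ vanishes at all its limit points, so $\phi(s(t))-\cos\vartheta(t)\to0$. Consider a sufficiently late time interval on which $\cos\vartheta$ increases from $-1$ to $1$. Since $|\phi|<0.4$ on $[-1,1]$ and $\phi$ has the sign of $s$ outside this interval, $s$ begins below $-1$ and ends above $1$. It therefore passes through $-1/2$ and later through $1/2$.

At these two times, $\cos\vartheta$ is close to $\phi(-1/2)=3/8$ and to $\phi(1/2)=-3/8$, in that order. This contradicts its monotonicity on the interval. Hence $\Omega^*$ is not globally attractive. ∎
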